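\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\CL}{\ensuremath{\mathrm{CLKID}^{\omega}}}
\newcommand{\CLN}{\ensuremath{\mathrm{CLKID}^{\omega}_N}}
\newcommand{\FOL}{\ensuremath{\mathrm{FOL}_{\mathrm{ID}}}}
\newcommand{\Ind}{\mathit{Ind}}
\newcommand{\Free}{\mathit{Free}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ov}{\overline}

\title{Characterising the Counter Induction Schemes\\ Provable by \FOL{} Cyclic Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
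The back-links of a cyclic pre-proof can be justified by a well-founded ordering, as in Noetherian induction, or by traces of inductive atoms, as in the system \CL{} for first-order logic with inductive definitions (\FOL). A pre-proof that has an ordering but lacks the traces is rejected by \CL. Its conclusion might still have another proof that uses lemmas.

We determine when such a proof exists for the induction principles of \emph{counter schemes}. These are finite sets of recursive calls on natural numbers, without zero tests, that may copy and permute their arguments, shift them by constants and replace them by arbitrary values. Suppose that the natural number predicate is the only inductive predicate. Then \CL, with arbitrary cuts, proves the principle if and only if every infinite call sequence has a thread that descends without bound and never rises by more than a fixed constant. Atomic cuts always suffice, and provability is PSPACE-complete. In particular, there is a two-rule scheme that decreases the sum of its arguments and whose principle is unprovable. The proof builds non-standard models of \CL. These models also show that adding an inductive definition to \CL{} need not be conservative.
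\end{abstract}

\section{Introduction}

In~\cite{Bro06,BS11}, Brotherston and Simpson developed \CL, a cyclic sequent calculus for first-order logic with inductive definitions (\FOL). A \emph{pre-proof} is a finite derivation tree in which each open terminal node, or \emph{bud}, has a back-link to a \emph{companion} carrying the same sequent. It is a proof if it meets the \emph{global trace condition}: along every infinite path, some inductive atom of the antecedent can be followed through infinitely many case analyses.

Stratulat~\cite{Str17,Str18} gave a sufficient criterion that is checked on finitely many root-bud paths. It combines two kinds of constraints. The \emph{ordering} constraints come from Noetherian induction~\cite{Str12} and require each induction hypothesis to be smaller than the instance of the conjecture for which it is used. The \emph{derivability} constraints require traces that witness the decrease. Noetherian induction has no constraints of the second kind, and neither has rewriting induction~\cite{Red90}. Jones, Ong and Ramsay~\cite{JOR22} simulate rewriting induction by cyclic proofs, but they do so by making the ordering a parameter of the notion of trace.

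It is natural to ask whether the traces of \CL{} restrict what can be proved, or only how proofs are written. Consider a game with two piles of tokens, where a move removes two tokens from one pile and adds one to the other:
\begin{equation}\label{eq:piles}
p(ssx,y)\to p(x,sy),\qquad\qquad p(x,ssy)\to p(sx,y).
\end{equation}
The induction principle of this game says that $p$ holds everywhere, provided that it holds at a position whenever it holds after each move from that position. Each right-hand side in~(\ref{eq:piles}) is shorter than its left-hand side, so Noetherian induction proves the principle at once. The obvious cyclic pre-proof fails the trace condition, since an increment interrupts a trace. This does not settle the matter, because another pre-proof may use lemmas of any logical complexity and cycles of any shape.

The known limitative results do not apply to this question. Berardi and Tatsuta~\cite{BT19} showed that the system LKID of explicit induction is weaker than \CL, by building a model of LKID that refutes a theorem of \CL. The two systems agree in the presence of arithmetic~\cite{BT17,Sim17}. There are also unprovability results for cut-free cyclic proofs~\cite{OBT21} and for clause set cycles~\cite{HV21}. Apart from arguments in the style of G\"odel, we know of no earlier method for showing that a true sequent has no \CL{} proof when cuts are unrestricted.

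In this paper, we give such a method and use it to answer the question for all \emph{counter schemes}. These generalise~(\ref{eq:piles}) by allowing several predicates, and arguments that are copied, permuted or replaced by arbitrary values. They have no zero tests. We show that, when the natural number predicate is the only inductive predicate, the principle of a scheme is provable exactly when the scheme satisfies the size-change condition of~\cite{LJB01} relaxed to allow rises of bounded size (Theorem~\ref{thm:main}). Provability is then PSPACE-complete, and the principle of~(\ref{eq:piles}) is unprovable. More generally, the only translation-invariant well-orderings of $\Nat^k$ whose schemes are all provable are the lexicographic ones. The method also shows that \CL{} cannot prove, from the inductive definition of doubling, that only $0$ equals its double. This becomes provable once $\le$ is defined.

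Section~\ref{sec:setting} recalls \CL{} and defines counter schemes. Section~\ref{sec:criterion} constructs the proofs, the models and the countermodels, then derives the characterisation and compares it with earlier criteria. Section~\ref{sec:concl} concludes.

\section{Cyclic proofs and counter schemes}\label{sec:setting}

\noindent\textbf{Syntax.} We follow~\cite{BS11,Str18}. The signature $\Sigma$ contains equality, a constant $0$, a unary function symbol $s$, and ordinary and inductive predicate symbols. The inductive predicates are defined by a finite set $\Phi$ of axioms, each with atomic premises and an inductive atom as conclusion. The set $\Phi_N$ consists of $\Rightarrow N(0)$ and $N(x)\Rightarrow N(sx)$. We write $N\ov{x}$ for the conjunction, or the list, of the atoms $N(x_i)$. We write $\Free$ for the two formulas
\[
\forall x\;\neg(sx=0),\qquad\qquad \forall x\forall y\;(sx=sy\Rightarrow y=x).
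\]

\noindent\textbf{Inference rules.} \CL{} has the rules of LK, including $(Cut)$, $(Subst)$ and contraction, and the equality rules $(=L)$ and $(=R)$. Each axiom of $\Phi$ gives an \emph{unfold} rule, which reduces an instance of its conclusion in the succedent to the same instances of its premises. The rule $(Case)$ has conclusion $\Gamma,P(\ov{t}')\vdash\Delta$. It has one premise $\Gamma,\ov{t}'=\ov{t},A_1,\dots,A_n\vdash\Delta$ for each axiom $A_1\wedge\dots\wedge A_n\Rightarrow P(\ov{t})$, taken with fresh variables. The inductive atoms among the $A_i$ are the \emph{case descendants} of $P(\ov{t}')$. The subsystem \CLN{} of~\cite{Str17} allows only one form of $(=L)$, called $(Gen)$. It removes an antecedent $x=u$, where the variable $x$ does not occur in $u$, and substitutes $u$ for $x$.

\medskip
\noindent\textbf{Traces.} An \emph{inductive antecedent atom} (IAA) is an inductive atom that is a member of the antecedent. A \emph{trace} along a path chooses an IAA in each sequent, so that each one is continued by the next. An IAA is continued by its copies in the premise, up to the substitution of $(Subst)$ or the replacement of equals made by $(=L)$. The principal atom of $(Case)$ is continued by its case descendants, and such a step is a \emph{progress point}. A pre-proof is a \emph{proof} if every infinite path has a tail followed by a trace with infinitely many progress points. We use this condition for \CLN{} too. Our arguments hold whether antecedents are sets or multisets.

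\medskip
\noindent\textbf{Semantics.} A sequent is \emph{true} if it holds in all standard models, in which the inductive predicates form the least fixed point of $\Phi$. We also use structures in which they merely form a \emph{fixed point}. This means that an inductive atom holds if and only if it is the conclusion of an axiom of $\Phi$ under a valuation that makes the premises hold.

\subsection{Counter schemes and their induction principles}

\begin{definition}[counter scheme]
A \emph{counter scheme} $H$ consists of a non-empty finite set of ordinary predicate symbols and a finite set of \emph{rules}
\begin{equation}\label{eq:rule}
p(l_1,\dots,l_m)\to q(t_1,\dots,t_n),\qquad l_i\equiv s^{a_i}x_i,\quad t_j\equiv s^{b_j}y_j,
\end{equation}
over these symbols. The variables $x_i$ are pairwise distinct and the variables $y_j$ are arbitrary. A variable $y_j$ that is not among the $x_i$ is \emph{fresh}.
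\end{definition}

For each predicate $p$ of $H$, let $\Step_p$ be the formula
\[
\forall\ov{z}\;\Big(N\ov{z}\;\wedge\bigwedge_{p(\ov{l})\to q(\ov{t})\,\in H}\forall\ov{x}\;\big(N\ov{x}\wedge\ov{z}=\ov{l}\Rightarrow q(\ov{t})\big)\;\Rightarrow\;p(\ov{z})\Big),
\]
where $\ov{x}$ lists all the variables of the rule. Let $\Gamma_H$ consist of $\Free$ and the formulas $\Step_p$. The \emph{induction principle} of $H$ is the sequent
\[
\Ind(H):\qquad \Gamma_H\;\vdash\;\bigwedge_p\forall\ov{z}\;(N\ov{z}\Rightarrow p(\ov{z})).
\]
By Noetherian induction, it is true whenever the rules terminate on numerals.

A \emph{position} of a predicate is the index of one of its arguments. A rule $w$ of the form~(\ref{eq:rule}) defines a partial map $\pi_w$ from the positions of $q$ to those of $p$, and a \emph{weight} $\delta_w$. If $y_j\equiv x_i$, then $\pi_w(j)=i$ and $\delta_w(j)=b_j-a_i$. Both are undefined if $y_j$ is fresh.

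A \emph{call sequence} is a sequence of rules $w_0w_1\dots$ in which the target predicate of each rule is the source of the next. A \emph{thread} along a stretch of it is a sequence of positions $(j_t)$ with $\pi_{w_t}(j_{t+1})=j_t$. Its step at $t$ has weight $\delta_{w_t}(j_{t+1})$. A \emph{segment} is a finite run of consecutive steps, and its weight is the sum of their weights.

For a finite call sequence $w$, at most one thread spans $w$ and ends at a given position $j$. If it exists, we write $\pi_w(j)$ for its first position and $\delta_w(j)$ for its weight. Thus
\[
\pi_{vw}=\pi_v\circ\pi_w,\qquad\qquad \delta_{vw}(j)=\delta_v(\pi_w(j))+\delta_w(j).
\]
A \emph{loop} is a non-empty finite call sequence that ends at its first predicate. A position $j$ is \emph{fixed} by a partial map $e$ if $e(j)=j$.

\begin{definition}[$B$-descending scheme]
Let $B\in\Nat$. An infinite thread is \emph{$B$-descending} if none of its segments has weight greater than $B$, and the weights of its initial segments tend to $-\infty$. A scheme is \emph{$B$-descending} if every infinite call sequence has a $B$-descending thread along some tail.
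\end{definition}

\begin{definition}[obstruction]
An \emph{obstruction} is a non-empty finite set $W$ of loops at the same predicate such that:
\begin{enumerate}
\item the maps $\pi_w$, for $w\in W$, all equal one idempotent partial map $e$;
\item for each $j$ fixed by $e$, if $\delta_w(j)<0$ for some $w\in W$, then $\delta_{w'}(j)>0$ for some $w'\in W$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:schemes}
The two rules of~(\ref{eq:piles}) form an obstruction. The map $e$ is the identity, and the weights are $(-2,1)$ and $(1,-2)$. The scheme with rules $p(x)\to q(sx)$ and $q(ssx)\to p(x)$ is $1$-descending but not $0$-descending. The scheme
\[
p(sx,ssy)\to p(x,y),\qquad p(x,ssy)\to p(sy,y),\qquad p(ssx,y)\to p(sx,x)
\]
is the 2-Hydra of~\cite{BT19} without its zero tests. Its maps are total and its weights are negative, so it is $0$-descending by K\"onig's lemma.
\end{example}

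\section{The criterion for the provability of counter schemes}\label{sec:criterion}

We will see that a scheme is $B$-descending for some $B$ or has an obstruction. The first case yields a proof. The second yields a structure that satisfies every theorem of \CL{} and refutes the principle.

\subsection{Building proofs from descending threads}

A trace cannot follow an argument that increases. It can, however, follow the largest value that the argument will take later on. When rises are bounded, there are finitely many candidates for this value, and all of them can be kept in the antecedent.

\begin{lemma}\label{lem:proof}
If $H$ is $B$-descending, then $\Ind(H)$ has a \CLN{} proof over $\Phi_N$ in which every cut formula has the form $N(t)$.
\end{lemma}

\begin{proof}
For each predicate $p$, let $R_p$ be the sequent
\[
\Gamma_H,\;\{N(s^cz_j)\mid j\text{ a position of }p,\ 0\le c\le B\}\;\vdash\;p(\ov{z}).
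\]
The atom $N(s^cx)$ follows from $N(x)$ by unfold steps, so it can be added to an antecedent by a cut. Hence $\Ind(H)$ reduces to the sequents $R_p$. They will be the companions.

To derive $R_p$, apply a copy of $\Step_p$ to $\ov{z}$. Apart from axioms, this leaves one goal for each rule $w$ of the form~(\ref{eq:rule}). Logical rules and $(Gen)$ reduce it to
\[
\Gamma_H,\;N\ov{x},\;\{N(s^cl_i)\mid i\le m,\ 0\le c\le B\}\;\vdash\;q(\ov{t}).
\]
We add an atom $N(s^ct_j)$ for each $j\le n$ and $c\le B$. Suppose that $\pi_w(j)=i$ and that $d=c+\delta_w(j)$ is at most $B$. Then $s^ct_j\equiv s^{a_i+d}x_i$, and there are two cases.
\begin{itemize}
\item If $d\ge0$, take a copy of $N(s^dl_i)$.
\item If $d<0$, apply $(Case)$ $-d$ times, starting from a copy of $N(l_i)$. On an atom $N(st)$, the premise with $st=0$ is closed by $\Free$. In the premise with $st=sy$ and $N(y)$, $\Free$ gives $y=t$, and $(Gen)$ turns $N(y)$ into $N(t)$.
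\end{itemize}
The remaining atoms are added by cuts, using $N\ov{x}$. Weakening and $(Subst)$ then lead to a bud $R_q$. In the two cases above, a trace leads from $N(s^{\max(0,d)}z_i)$ in $R_p$ to $N(s^cz_j)$ in the bud. It has a progress point if $d<0$.

An infinite path of this pre-proof determines an infinite call sequence. Take a $B$-descending thread $(j_t)$ along it, and let $\sigma_t$ be its weight up to $t$. Put $M_t=\max_{u\ge t}\sigma_u$ and $c_t=M_t-\sigma_t$, so that $0\le c_t\le B$. The number $d_t=c_{t+1}+(\sigma_{t+1}-\sigma_t)=M_{t+1}-\sigma_t$ satisfies $c_t=\max(0,d_t)$. Therefore the atoms $N(s^{c_t}z_{j_t})$ lie on one trace. This trace progresses whenever $d_t<0$, that is, whenever $M_{t+1}<M_t$. Since $M_t$ tends to $-\infty$, it progresses infinitely often.
\end{proof}

\subsection{Extracting obstructions}

Let $H$ have $Q$ predicates, of arity at most $k$, and let $E\ge1$ bound the exponents $a_i$ and $b_j$ in its rules. Put
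\[
B_H=E\,Q\,(k+1)^k .
\]
A position $j$ is \emph{good} for a finite call sequence $w$ if the thread that spans $w$ and ends at $j$ exists, has negative weight, and has no segment of weight greater than $B_H$. A loop $w$ is \emph{bad} if $\pi_w$ is idempotent and fixes no good position.

\begin{lemma}\label{lem:ramsey}
A scheme $H$ without bad loops is $B_H$-descending.
\end{lemma}

\begin{proof}
Take an infinite call sequence. Colour each pair $t<t'$ by the source, the target, the map and the set of good positions of $w_t\dots w_{t'-1}$. By Ramsey's theorem, there is an infinite homogeneous set $t_0<t_1<\cdots$. The stretches between these indices are loops with a common idempotent map. They are not bad, so some fixed position $j$ is good for all of them. The thread that passes through $j$ at $t_0,t_1,\dots$ has no segment of weight greater than $B_H$. Its weight from $t_0$ to $t_n$ is at most $-n$. Hence it is $B_H$-descending.
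\end{proof}

\begin{lemma}\label{lem:pump}
A scheme with a bad loop has an obstruction.
\end{lemma}

\begin{proof}
Let $w$ be bad and put $e=\pi_w$. Consider a fixed position $j$ with $\delta_w(j)<0$. Its thread has a segment of weight greater than $B_H$. Each step adds at most $E$, so there are more than $Q(k+1)^k$ places in $w$ at which the accumulated weight of the thread takes successively larger values. Label each of these places by its predicate and by the map of the suffix of $w$ that starts there. Two labels coincide. This gives a factorisation $w=w'vw''$ in which $v$ is a loop,
\[
\pi_v\circ\pi_{w''}=\pi_{w''}\qquad\text{and}\qquad \delta_v(\pi_{w''}(j))>0 .
\]
For each fixed position $i$, put $d_j(i)=\delta_v(\pi_{w''}(i))$. For every $n\ge0$, the loop $w_{j,n}=w'v^nw''w$ has map $e$, and
\[
\delta_{w_{j,n}}(i)=2\delta_w(i)+(n-1)\,d_j(i).
\]
Choose $n\ge2$ so large that $\delta_{w_{j,n}}(j)>0$ for all the positions $j$ considered. Let $W$ consist of $w$ and the loops $w_{j,0}$ and $w_{j,n}$.

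Let $i$ be fixed. If $\delta_w(i)\ne0$, then $w$ or $w_{i,n}$ has positive weight at $i$. If $\delta_w(i)=0$ and some $d_j(i)$ is non-zero, then $w_{j,0}$ or $w_{j,n}$ has positive weight at $i$. In the remaining case, all the loops of $W$ have weight $0$ at $i$. So $W$ is an obstruction.
\end{proof}

\subsection{Building non-standard models of \CL}\label{sec:models}

Our structures consist of $\Nat$ and of copies of $\Z$, connected by partial linear maps. The model of Berardi and Tatsuta~\cite{BT19} has this general form too. To make cyclic proofs sound, we arrange the copies along a linear order, require the maps to be monotone, and restrict the relations between the maps. The order is not part of the language.

\begin{definition}[skeleton]
A \emph{skeleton} is a linear order $V$ of \emph{points}, with a least point $o$, together with finitely many \emph{links}. A link $g$ has a non-zero integer \emph{slope} $\lambda_g$ and is of one of two kinds.
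\begin{itemize}
\item A \emph{bounded} link is a monotone bijection between two intervals of the form $[a,b]$ with $o<a<b$. It is increasing if $\lambda_g>0$ and decreasing if $\lambda_g<0$.
\item A \emph{total} link is an increasing bijection of $V$, and has $\lambda_g>0$.
\end{itemize}
\end{definition}

A \emph{letter} is a link $g$ or its formal inverse $g^{-1}$, which denotes the inverse map and has slope $1/\lambda_g$. A word $\xi$ of letters acts partially on points, from left to right, and we write $v\xi$ for the image of $v$. Its slope $\lambda_\xi$ is the product of the slopes of its letters. A word is \emph{reduced} if no letter is next to its inverse. The empty word is $\epsilon$.

A \emph{germ} is a pair $(v,+)$ or $(v,-)$ other than $(o,-)$. One can think of it as a side of the point $v$. A total letter applies to every germ. A bounded letter with domain $[a,b]$ applies to the germs of the points of $[a,b]$, except $(a,-)$ and $(b,+)$. When a letter $\ell$ applies to $(v,\varepsilon)$, the result is $(v\ell,\varepsilon\cdot\sgn\lambda_\ell)$, and $\ell^{-1}$ maps it back. So words also act partially on germs.

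\begin{definition}[free skeleton]
A skeleton is \emph{free} if no non-empty reduced word of slope $1$ fixes a germ.
\end{definition}

The \emph{structure} $M$ of a skeleton is the disjoint union of the \emph{standard chain} $\{o\}\times\Nat$ and of countably many copies of $(V\setminus\{o\})\times\Z$, called \emph{sheets}. An element $(v,n)$ has \emph{point} $v$ and \emph{level} $n$. We leave its sheet implicit. We put $0=(o,0)$ and $s(v,n)=(v,n+1)$. For each link $g$, a binary relation $G_g$ relates $(v,n)$ to $(vg,\lambda_gn)$ whenever $vg$ is defined and either $n=0$ or $g$ applies to $(v,\sgn n)$. Neither $s$ nor $G_g$ connects different sheets.

We regard $M$ as a relational structure, with a unary predicate for $0$ and a binary one for $s$. Two elements are \emph{adjacent} if $s$ or some $G_g$ relates them, in either direction. Distances refer to this graph. The \emph{ball} $M_R(a)$ is the substructure induced on the elements at distance at most $R$ from $a$, and similarly for a tuple in place of $a$. All balls are finite. Let $\Lambda\ge1$ bound the numbers $|\lambda_g|$. The levels $n,m$ of adjacent elements satisfy
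\begin{equation}\label{eq:level}
|n|\le\Lambda|m|+1 .
\end{equation}
We use the following consequence of Gaifman's locality theorem~\cite{Gai82}. For every formula $\varphi(\ov{x})$ there is a radius $r$ such that $\varphi(\ov{a})$ and $\varphi(\ov{b})$ are equivalent in $M$ whenever some isomorphism $M_r(\ov{a})\to M_r(\ov{b})$ maps $\ov{a}$ to $\ov{b}$.

Let $L_0$ consist of $o$ and the endpoints of the domains of the bounded letters. Let $L_R$ be the set of images of points of $L_0$ under words of length at most $R$. It is finite. For a given $R$, the \emph{height} of an element is the number of points of $L_{2R}$ strictly below its point.

The next lemma says that a ball at a very negative level reappears at a lower height.

\begin{lemma}[jump]\label{lem:jump}
Let the skeleton be free and let $R\in\Nat$. There is $K\in\Nat$ with the following property. For every element $a$ of level less than $-K$, there are infinitely many elements $a'$, in the sheet of $a$ or in the standard chain, with an isomorphism $f:M_R(a)\to M_R(a')$ such that
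\begin{enumerate}
\item $f(a)=a'$, and
\item $f(b)$ has smaller height than $b$, for every $b\in M_R(a)$ of negative level.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Unfolding the balls.} For a germ $\gamma$, define a structure $U(\gamma)$ on the pairs $(\xi,m)$, where $\xi$ is a reduced word that applies to $\gamma$ and $m\in\Z$. No element is $0$, and the successor of $(\xi,m)$ is $(\xi,m+1)$. The relation $G_g$ holds from an element $(\xi,m)$ to an element $(\eta,m')$ if $\eta$ is the reduced form of $\xi g$ and $m'=\lambda_gm$.

If $(\xi,m)$ is at distance at most $R+1$ from $(\epsilon,n)$, then $\xi$ has length at most $R+1$ and
\[
|m-\lambda_\xi n|\le C,\qquad\text{where } C=(R+1)\Lambda^{R+1}.
\]
Indeed, a successor step changes this error by at most $1$, and any other step multiplies it by at most $\Lambda$. The words of length at most $R+1$ have finitely many slopes, all non-zero. Choose $K$ such that, for these words, $|\lambda_\xi|K>C+1$, and $|\lambda_\xi-\lambda_\eta|K>2C$ whenever $\lambda_\xi\ne\lambda_\eta$.

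Let $(v,n)\in M$ with $|n|>K$, and put $\gamma=(v,\sgn n)$. We claim that $\phi(\xi,m)=(v\xi,m)$ is an isomorphism from the ball of radius $R$ about $(\epsilon,n)$ in $U(\gamma)$ onto $M_R((v,n))$.

Consider $(\xi,m)$ at distance at most $R+1$ from $(\epsilon,n)$. By the choice of $K$, we have $|m|\ge2$ and $\gamma\xi=(v\xi,\sgn m)$. So both $(\xi,m)$ and its image have a successor, a predecessor, one neighbour for each letter $\ell$ that applies to $\gamma\xi$ and satisfies $\lambda_\ell m\in\Z$, and no other neighbours. The map $\phi$ matches these neighbours. Hence it maps the first ball onto the second and preserves the relations.

Suppose that two elements $(\xi,m)$ and $(\eta,m)$, at distance at most $R+1$ from the centre, have the same image. Then $\gamma\xi=\gamma\eta$. Also $|\lambda_\xi-\lambda_\eta|\,|n|\le2C$, so $\lambda_\xi=\lambda_\eta$. The reduced form of $\xi\eta^{-1}$ fixes $\gamma$ and has slope $1$. By freeness, $\xi=\eta$. So $\phi$ is injective up to radius $R+1$. Since it matches neighbours, it also reflects the relations up to radius $R$. This proves the claim.

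\smallskip
\emph{Changing the germ.} Let $a=(v,n)$ with $n<-K$. Then $v>o$. Let $u$ be the greatest point of $L_R$ strictly below $v$. We show by induction that a word $\xi$ of length at most $R$ applies to $(v,-)$ if and only if it applies to $(u,+)$, and that it then maps $[u,v]$ monotonically onto an interval $[u',v']$.

Suppose that $\xi$ applies to both germs and has this property. It sends them to $(u',+)$ and $(v',-)$, in some order. No point of $L_0$ lies strictly between $u'$ and $v'$, since its preimage would be a point of $L_R$ strictly between $u$ and $v$. Consequently, a further letter applies to both of $(u',+)$ and $(v',-)$ if its domain contains $[u',v']$, and to neither otherwise. This completes the induction.

It follows that $U((v,-))$ and $U((u,+))$ have the same substructure $U_R$ on the words of length at most $R$. The balls of radius $R$ about the elements $(\epsilon,m)$ lie in $U_R$. Put $P=\prod_g|\lambda_g|^R$. For each integer $t$, the map $(\xi,m)\mapsto(\xi,m+\lambda_\xi tP)$ is an automorphism of $U_R$. Take any $t$ with $n+tP>K$, and let $a'=(u,n+tP)$, in the sheet of $a$ if $u\ne o$. Composing this automorphism with the two isomorphisms of the first part gives $f$.

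Finally, let $b=(v\xi,m)$ be the image of $(\xi,m)$, with $m<0$. As $n<0$, we have $\lambda_\xi>0$, so $\xi$ is increasing on $[u,v]$. The point of $f(b)$ is $u\xi$. It belongs to $L_{2R}$ and lies strictly below $v\xi$. Hence the height decreases.
\end{proof}

We call $\Phi$ \emph{structural} if every inductive predicate has at least one argument and the following holds in every axiom: for each inductive premise, with first argument $t$, the first argument of the conclusion is $s^at$ for some $a\ge1$. For example, $\Phi_N$ is structural. A $\Sigma$-structure is \emph{carried by} $M$ if it has the universe, the zero and the successor of $M$, and every other symbol has an interpretation definable in $M$ without parameters.

\begin{theorem}[non-standard soundness]\label{thm:sound}
Let $\Phi$ be structural and let $M$ be the structure of a free skeleton. Let $M'$ be a $\Sigma$-structure carried by $M$ whose inductive predicates form a fixed point of $\Phi$. Then every sequent provable in \CL{} over $\Phi$ holds in $M'$.
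\end{theorem}

\begin{proof}
Suppose that a valuation in $M'$ falsifies the root of a proof. We build an infinite path of falsified sequents that has no infinitely progressing trace. A trace could descend forever in a copy of $\Z$, so we keep modifying the valuation in ways that the sequents cannot detect.

The \emph{value} of an IAA is the value of its first argument. The rules have the following property.
\begin{itemize}
\item[$(*)$] If a valuation falsifies the conclusion of an inference, then some premise is falsified by a valuation under which every trace keeps its value, except that at a progress point the value becomes a proper iterated predecessor.
\end{itemize}
For $(Subst)$, compose the valuation with the substitution. For $(Case)$, the fixed point provides an axiom and values for its fresh variables, and the case descendants have the required values because $\Phi$ is structural. The other rules, including the unfold rules, are sound in $M'$ and need at most a change in the value of an eigenvariable. In particular, a falsified sequent is never the conclusion of a rule without premises.

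The \emph{pebbles} of a sequent are the values of its free variables and of its IAAs. Let $k$ bound their number over the proof. For each sequent $S$, a formula in the language of $M$ expresses that a tuple lists the pebbles of a valuation falsifying $S$. Let $r$ be a locality radius for these finitely many formulas. Thus we may move the pebbles in any way that preserves the isomorphism type of their joint ball of radius $r$, and the result again comes from a falsifying valuation. Put $D=k(2r+1)$ and $R=D+r$, and take $K$ from Lemma~\ref{lem:jump}.

\smallskip
\emph{Building the path.} Suppose that $S_0,\dots,S_t$ have been built, with a valuation that falsifies $S_t$. The \emph{birth} of an IAA of $S_t$ is the least index at which a trace ending in that IAA starts. We perform three operations.
\begin{enumerate}
\item \emph{Separate.} Divide the non-standard pebbles into the connected components of the relation `at distance at most $2r+1$'. Move each component to a sheet of its own, keeping points and levels. The balls of radius $r$ about different components are disjoint and non-adjacent, both before and after, so the move is allowed. Pebbles that now share a sheet are at distance at most $D$, and they shared a sheet before.

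\item \emph{Jump.} Consider in turn each sheet that contains the value of an IAA. Its \emph{oldest} IAAs are those of least birth among the IAAs with values in that sheet. If all of them have level less than $-K$, apply Lemma~\ref{lem:jump} to the value $a$ of one of them, and move all the pebbles of the sheet by $f$. Their balls of radius $r$ lie within $M_R(a)$. There are infinitely many choices of $a'$, so we can take it at distance more than $R+r+1$ from all the other pebbles. The move is therefore allowed. It lowers the height of every oldest IAA of the sheet, and it brings no pebble into another sheet.

\item \emph{Advance.} Choose $S_{t+1}$ and its valuation by $(*)$. At a bud, pass to the companion with the same valuation.
\end{enumerate}

\emph{Refuting the trace condition.} Suppose that a trace $(\tau_t)_{t\ge t_0}$ along this path progresses infinitely often. The first two operations do not move standard pebbles. So the value of $\tau_t$ is never standard, as otherwise it would descend forever in $\Nat$.

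Let $C_t$ be the set of IAAs of $S_t$ whose values lie in the same sheet as that of $\tau_t$ after the separation at stage $t$. Let $O_t$ be the set of its oldest members, and $\beta_t\le t_0$ their birth. Heights and levels at stage $t$ are measured at the same moment. None of the three operations brings values from different sheets, or from the standard chain, into a common sheet. Hence, if an IAA $A$ of $S_t$ is continued by a member of $C_{t+1}$, then $A\in C_t$.

Let $t\ge t_0$. A member of $O_{t+1}$ has birth $\beta_{t+1}\le t$, so it continues a member of $C_t$ whose birth is at most $\beta_{t+1}$. Thus $\beta_t\le\beta_{t+1}\le t_0$, and $\beta_t$ is eventually constant. From then on, every member of $O_{t+1}$ continues a member of $O_t$.

Separating and advancing do not change the point of a traced value. So the greatest height in $O_t$ is eventually non-increasing, and it decreases each time the sheet of $\tau_t$ jumps. Hence this sheet jumps only finitely often.

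After that, the greatest level in $O_t$ is non-increasing, and the level of $\tau_t$ tends to $-\infty$. The values of the members of $O_t$ are within distance $D$ of that of $\tau_t$. By~(\ref{eq:level}), the least absolute value of their levels tends to infinity. Since these levels are bounded above, they are eventually all less than $-K$. The sheet then jumps again, which is a contradiction.
\end{proof}

The theorem already has a consequence for a skeleton with two points.

\begin{corollary}[non-conservativity]\label{cor:double}
Let $\Phi$ consist of $\Phi_N$ and the axioms $\Rightarrow Dbl(0,0)$ and $Dbl(x,y)\Rightarrow Dbl(sx,ssy)$. The sequent
\[
\Free,\;Dbl(x,x)\;\vdash\;x=0
\]
has no \CL{} proof over $\Phi$. It has one after adding the axioms $\Rightarrow 0\le y$ and $x\le y\Rightarrow sx\le sy$.
\end{corollary}

\begin{proof}
Take $V=\{o,v\}$ with one total link $g$, the identity with slope $2$. The non-empty reduced words have slopes $2^n$ with $n\ne0$, so the skeleton is free. Interpret $N$ by the whole universe and $Dbl$ by $G_g$. This is a fixed point and $\Free$ holds, but $G_g$ relates $(v,0)\ne0$ to itself. By Theorem~\ref{thm:sound}, the sequent is unprovable.

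With $\le$, three rule inductions give in turn
\[
x\le y\Rightarrow x\le sy,\qquad Dbl(x,y)\Rightarrow x\le y,\qquad x\le y\Rightarrow x\ne sy,
\]
the last one using $\Free$. If $Dbl(x,x)$ and $x\ne0$, case analysis gives $x=sx'=ssy'$ with $Dbl(x',y')$. Then $x'=sy'$ and $x'\le y'$, a contradiction. This is an LKID proof, and every theorem of LKID is a theorem of \CL~\cite{BS11}.
\end{proof}

\subsection{Turning obstructions into countermodels}

In an obstruction, every fixed position that can fall can also rise. We use this to build a run that returns to its starting point after finitely many phases, each of non-standard length. For a non-standard element $y$ and an integer $d$, we write $y+d$ for the element obtained by adding $d$ to the level. We extend this notation to tuples.

\begin{lemma}[closed run]\label{lem:run}
Let $J$ be a finite set, and let $d_1,\dots,d_n\in\Z^J$ with $n\ge1$. Suppose that each coordinate is positive in one of these vectors and negative in another. Then there are
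\begin{itemize}
\item vectors $u_1,\dots,u_m$, each a combination of $d_1,\dots,d_n$ with positive integer coefficients,
\item a free skeleton, with structure $M$, and
\item a non-empty set $Y\subseteq M^J$ of tuples of non-standard elements, definable without parameters,
\end{itemize}
such that for each $\ov{y}\in Y$ some $\ov{y}+u_i$ belongs to $Y$.
\end{lemma}

\begin{proof}
If $J$ is empty, take $V=\{o\}$, no links, and the set $Y$ containing the empty tuple. Assume now that $J$ is non-empty.

\smallskip
\emph{Choosing the phases.} For $\alpha\in\mathbb{R}^n$, let $f_j(\alpha)$ be coordinate $j$ of the combination of $d_1,\dots,d_n$ with coefficients $\alpha$. Each linear form $f_j$ takes both signs on the open positive orthant. Write $f_j=\mu_jF_{c(j)}$, where the $\mu_j$ are non-zero integers and the $F_c$ are pairwise non-proportional integer forms, each used for some $j$.

The hyperplanes $F_c=0$ divide the orthant into open cones, and each cone contains an integer vector. The pairwise intersections of the hyperplanes have codimension $2$, so any two cones are joined by a line segment that crosses one hyperplane at a time. By visiting all the cones and returning, we obtain a cyclic sequence $\alpha_1,\dots,\alpha_m$ of positive integer vectors, indexed modulo $m$, such that:
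\begin{itemize}
\item[(a)] for each $c$, the numbers $F_c(\alpha_i)$ are non-zero and take both signs;
\item[(b)] for each $i$, at most one form $F_c$ has different signs at $\alpha_{i-1}$ and $\alpha_i$.
\end{itemize}
Put $u_i=(f_j(\alpha_i))_{j\in J}$.

\smallskip
\emph{Building the skeleton.} Start with a finite order consisting of $o$ followed by these disjoint blocks:
\begin{itemize}
\item for each phase $i$, two points $a_i<b_i$;
\item for each $c$, distinct points $z_{c,1},\dots,z_{c,m}$, lying strictly between two points $a'_c<b'_c$;
\item for each $j\in J$, two points $a''_j<b''_j$.
\end{itemize}
Order the points $z_{c,i}$ so that $z_{c,i}<z_{c,i+1}$ if and only if $F_c(\alpha_i)>0$. By~(a), these constraints contain no directed cycle, so they can be met.

There will be two families of bounded links. The link $g_{c,i}$ has domain $[a_i,b_i]$ and slope $F_c(\alpha_i)$. It maps $a_i$ to $z_{c,i}$ and $b_i$ to $z_{c,i+1}$. The link $h_j$ maps $[a'_{c(j)},b'_{c(j)}]$ onto $[a''_j,b''_j]$ and has slope $\mu_j$. Initially, each link is defined only at the endpoints of its domain, in the direction given by its slope.

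We complete the links in countably many steps. At each step, take a letter $\ell$ and a point $v$ of its domain interval at which it is still undefined. Insert a \emph{new} point strictly between the images of the nearest points on either side of $v$ at which $\ell$ is defined. Declare the new point to be $v\ell$, and extend $\ell^{-1}$ accordingly. All the letters remain monotone and injective. A fair enumeration of these tasks gives a skeleton in the limit.

\smallskip
\emph{Checking freeness.} Form the undirected multigraph on the germs that has an edge between $\gamma$ and $\gamma g$ whenever the link $g$ applies to $\gamma$. We show that it is a forest. No link maps a point to itself, and a germ of a new point has at most one edge to germs of older points. So the youngest point on a cycle cannot be new, and any cycle lies among the germs of the initial points.

Among these germs, the edges of the links $h_j$ form separate stars. The other edges fall into vertex-disjoint groups, one for each $i$. Group $i$ joins $(a_i,+)$ to the germs $(z_{c,i},\sgn F_c(\alpha_i))$, and $(b_{i-1},-)$ to the germs $(z_{c,i},-\sgn F_c(\alpha_{i-1}))$. These two stars share a leaf exactly for those $c$ at which the sign changes. By~(b), they share at most one leaf, so there is no cycle.

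A non-empty reduced word that fixes a germ would give a closed walk that never immediately reverses an edge. A forest has no such walk. Hence the skeleton is free.

\smallskip
\emph{Defining the run.} For a given $i$, the relations $G_{g_{c,i}}$ are partial functions with a common domain $T_i$. It consists of the elements $(v,t)$, in all sheets, that lie lexicographically between $(a_i,0)$ and $(b_i,0)$ inclusive. For $x\in T_i$, let $\ov{y}_i(x)$ be the tuple whose coordinate $j$ is obtained by applying $G_{g_{c(j),i}}$ and then $G_{h_j}$ to $x$. This coordinate is non-standard, and its level is $f_j(\alpha_i)$ times that of $x$. The set
\[
Y=\{\ov{y}_i(x)\mid 1\le i\le m,\ x\in T_i\}
\]
is non-empty and definable. If $x\in T_i$ is not a copy of $(b_i,0)$, then $sx\in T_i$ and $\ov{y}_i(sx)=\ov{y}_i(x)+u_i$. In each sheet, $\ov{y}_i((b_i,0))=\ov{y}_{i+1}((a_{i+1},0))$, so this tuple stays in $Y$ when $u_{i+1}$ is added.
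\end{proof}

\begin{example}
For the scheme~(\ref{eq:piles}), $d_1=(-2,1)$ and $d_2=(1,-2)$. The coefficient vectors $(3,1)$, $(1,1)$, $(1,3)$, $(1,1)$ give the phases
\[
u_1=(-5,1),\qquad u_2=(-1,-1),\qquad u_3=(1,-5),\qquad u_4=(-1,-1).
\]
One pile changes direction at each change of phase. Every step removes tokens from the game, yet in $M$ the four phases form a closed run.
\end{example}

\begin{lemma}\label{lem:counter}
If $H$ has an obstruction, then $\Ind(H)$ has no \CL{} proof over $\Phi_N$.
\end{lemma}

\begin{proof}
Let $W$ be an obstruction at $p$, with map $e$. Let $J$ be the set of fixed positions at which some loop of $W$ has negative weight. Apply Lemma~\ref{lem:run} to the vectors $(\delta_w(j))_{j\in J}$, for $w\in W$. Weights at fixed positions add up under concatenation. So there are concatenations $v_1,\dots,v_m$ of loops of $W$ such that $v_i$ has map $e$, weight $u_i$ on $J$, and non-negative weight at the other fixed positions. Let $L$ bound their lengths and put $\kappa=LE$, where $E$ bounds the exponents of $H$ as before.

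A \emph{configuration} is an expression $q(\ov{a})$ with $q$ a predicate of $H$ and $\ov{a}$ in $M$. A \emph{move} is an instance of a rule, with values in $M$ for its variables. For $c\in\Nat$, write $a\ge c$ if $a=s^cx$ for some $x$. This holds for every non-standard $a$. Let $Z$ be the set of configurations $p(\ov{a})$ such that
\[
a_j\ge\kappa\ \text{ for all } j,\qquad a_j\ge2\kappa\ \text{ for all fixed } j,\qquad (a_j)_{j\in J}\in Y .
\]
It is non-empty and definable.

Given $p(\ov{a})\in Z$, choose $i$ with $(a_j)_{j\in J}+u_i\in Y$. Execute $v_i$, giving the value $s^{2\kappa}0$ to all fresh variables. This is possible because a rule needs only arguments $\ge E$ and lowers a value by at most $E$. The resulting configuration is again in $Z$:
\begin{itemize}
\item the arguments in $J$ form a tuple of $Y$, and are therefore non-standard;
\item the other fixed arguments have not decreased;
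\item any other argument comes from a fresh variable or, as $e$ is idempotent, from a fixed position, so it is $\ge2\kappa-LE=\kappa$.
\end{itemize}

Let $X$ be the set of configurations from which $Z$ can be reached in at most $L$ moves. It contains $Z$, it is definable, and each of its members has a move into $X$. Interpret $N$ by the whole universe, which is a fixed point of $\Phi_N$. For the predicates of $H$, let $q(\ov{a})$ hold if and only if it is not in $X$. Interpret any other function symbols by the constant $0$ and any other predicates by the empty set.

The formulas $\Free$ hold. Each $\Step_q$ holds, because a false configuration has a move to a false one. The succedent of $\Ind(H)$ fails, because $X$ is non-empty. By Theorem~\ref{thm:sound}, $\Ind(H)$ is unprovable.
\end{proof}

\begin{remark}
The $(0,s)$-reduct of $M$ consists of $\Nat$ and copies of $\Z$, so it is elementarily equivalent to $(\Nat,0,s)$. Hence $\Ind(H)$ stays unprovable if we add to its antecedent $\forall x\,N(x)$ and any finitely many sentences that hold in $(\Nat,0,s)$.
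\end{remark}

\subsection{Deciding provability}

In this subsection, $N$ is the only inductive predicate.

\begin{theorem}[characterisation]\label{thm:main}
For a counter scheme $H$, the following are equivalent.
\begin{enumerate}
\item $\Ind(H)$ has a \CL{} proof over $\Phi_N$, with arbitrary cuts.
\item $\Ind(H)$ has a \CLN{} proof over $\Phi_N$ whose cut formulas have the form $N(t)$.
\item $H$ is $B$-descending for some $B$.
\item $H$ has no obstruction.
\item $H$ has no bad loop.
\end{enumerate}
When they hold, one can take $B=B_H$. Deciding them is PSPACE-complete.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:proof} gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. Lemma~\ref{lem:counter} gives $1\Rightarrow4$, Lemma~\ref{lem:pump} gives $4\Rightarrow5$, and Lemma~\ref{lem:ramsey} gives $5\Rightarrow3$ with $B=B_H$.

\smallskip
\emph{Membership.} We guess a bad loop backwards, one rule at a time. We store its last predicate, the current predicate and the map of the suffix read so far. For each position that will be fixed, we must verify that its thread has a segment of weight greater than $B_H$, or has non-negative weight. In a shortest segment of the first kind, every final part has weight between $0$ and $B_H+E$. If there is no such segment and the thread has non-negative weight, then every final part of the thread has weight between $-B_H$ and $B_H$. So one counter with values in $[-B_H,B_H+E]$ is enough for each position. This takes polynomial space. Savitch's theorem and closure under complement give membership in PSPACE.

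\smallskip
\emph{Hardness.} We adapt the reduction from Boolean programs of~\cite{LJB01}. Such a program has instructions that negate a variable, instructions that branch on a variable, and a halt label. It is PSPACE-complete to decide whether it halts with all variables false when started with all variables false.

Take one predicate for each label. It has a pair of arguments for each variable, whose positions stand for `true' and `false', and one clock argument. A negation gives a rule that swaps the pair. A test gives two rules. The rule that \emph{asserts} `true' rewrites the pair $(sx,y)$ to $(sx,x)$, and the rule that asserts `false' rewrites $(x,sy)$ to $(y,sy)$. All these rules keep the other pairs and rewrite the clock $sz$ to $z$. A \emph{restart} rule leads from the halt label to the start label. It asserts `false' on every pair and gives the clock a fresh variable. No weight is positive, so a thread is $B$-descending if and only if it has infinitely many negative steps.

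An infinite call sequence with finitely many restarts has such a thread on the clock. With infinitely many restarts, every infinite thread stays in the pair of one variable. It must be at the asserted position just before each assertion on that variable. Between two consecutive assertions, it therefore loses $1$ if the second contradicts the first, given the negations in between, and loses nothing otherwise. So condition~3 fails exactly when some call sequence has infinitely many restarts and finitely many contradictions. This happens exactly when the program halts with all variables false.
\end{proof}

The theorem tells us which of the usual orderings for Noetherian induction can be simulated on counter schemes. For recursive path orderings, see~\cite{BN98}. An ordering $\succ$ of $\Nat^k$ is \emph{translation-invariant} if $\ov{a}\succ\ov{b}$ implies $\ov{a}+\ov{c}\succ\ov{b}+\ov{c}$. A \emph{$\succ$-scheme} has one predicate, and rules
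\[
p(s^{a_1}x_1,\dots,s^{a_k}x_k)\to p(s^{b_1}x_1,\dots,s^{b_k}x_k)\qquad\text{with }\ov{a}\succ\ov{b}.
\]

\begin{corollary}\label{cor:orders}
The following hold for \CL{} over $\Phi_N$.
\begin{enumerate}
\item The principle of the scheme~(\ref{eq:piles}) is true and unprovable.
\item Suppose that the rules of $H$ decrease in a recursive path ordering, with lexicographic or multiset status, whose strict precedence puts the predicates above $s$. Then $\Ind(H)$ is provable.
\item Let $\succ$ be a translation-invariant well-ordering of $\Nat^k$. The principles of all $\succ$-schemes are provable if and only if $\succ$ is lexicographic for some order of the coordinates.
\end{enumerate}
\end{corollary}

\begin{proof}
Claim 1 follows from Example~\ref{ex:schemes}, since each rule decreases the sum of the arguments.

For claim 2, the predicate is eventually constant along an infinite call sequence, and the arguments are then compared according to its status. A term $s^ax$ is greater than $s^by$ only if $x\equiv y$ and $a>b$. With lexicographic status, the first position that decides the comparison infinitely often carries a $0$-descending thread. With multiset status, each rule keeps some arguments and replaces at least one by finitely many smaller ones. K\"onig's lemma gives a thread that undergoes infinitely many replacements, and this thread is $0$-descending.

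For claim 3, the lexicographic case is handled in the same way. Conversely, number the unit vectors so that $e_1\succ\dots\succ e_k$. Well-foundedness gives $e_k\succ\ov{0}$. Every vector supported on the coordinates after $i$ is at most some multiple of $e_{i+1}$. So $\succ$ is lexicographic unless $ne_{i+1}\succ e_i$ for some $i$ and $n\ge1$. In that case, the two rules given by $e_i\succ e_{i+1}$ and $ne_{i+1}\succ e_i$ form an obstruction.
\end{proof}

\noindent\textbf{Comparison with earlier criteria.} The $0$-descending schemes are those that satisfy the size-change principle of Lee, Jones and Ben-Amram~\cite{LJB01}. Ben-Amram~\cite{BA08} extended that principle to integer weights, and proved it PSPACE-complete when each target position has at most one source, as here. His condition asks for unbounded descent and puts no bound on the rises. The scheme~(\ref{eq:piles}) satisfies it, so the bound is needed for provability. The use of idempotent loops and Ramsey's theorem in Lemma~\ref{lem:ramsey} comes from~\cite{LJB01}. The bound $B$ resembles the height of bouncing threads in~\cite{BDKS22}, and the priority given to the oldest traces in Theorem~\ref{thm:sound} recalls Safra's construction~\cite{Saf88}.

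The correspondence between the global trace condition and size-change termination is well known; see~\cite{JOR22,BLO26}. Like the criteria of~\cite{Str17,Str18}, it concerns the validity of a given pre-proof. Theorem~\ref{thm:main} concerns all the pre-proofs of a given sequent. Its negative part applies to every validation criterion that implies the global trace condition. Its positive part yields proofs under that condition, and we do not claim that they satisfy the ordering and derivability constraints of~\cite{Str18}.

\section{Conclusions and future work}\label{sec:concl}

We have characterised the counter schemes whose induction principles are provable in \CL{} over $\Phi_N$. For these principles, cuts on compound formulas add nothing. Traces restrict what can be proved, already for a recursion that decreases the sum of two numbers. A cyclic prover that meets an obstruction cannot prove the principle by finding better lemmas in the same language. It needs further definitions or a stronger soundness condition. Corollary~\ref{cor:double} shows that a new definition can yield new theorems of the old language.

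Three extensions are not covered by our results. The first is to schemes with zero tests, in which a finite call sequence need not be executable. The second is to other data types, such as lists and trees. The third is to \CL{} with an order predicate, since our locality argument depends on the order being absent from the language.

\end{document}
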